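# How Far Is an Almost Orthogonal Convolution from an Orthogonal One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the penalty $\|T^{\mathrm T}T-I\|_F^2$ by which convolutional proximal neural networks with limited filter length are trained. If $\|T^{\mathrm T}T-I\|_F\le\varepsilon$, then the worst-case distance of $T$ from the orthogonal convolutions with the same filter length is of order $\varepsilon^{1/\kappa}$ for some exponent $\kappa$. For one-dimensional filters of length $n+1$ with $q$ input and $p\ge q$ output channels, we prove that $\kappa$ equals $\min\{n,\,p/(p-2q)_+\}$ up to a factor of four, except possibly when $p=2q$ and $n>q$. Thus, the exponent grows linearly with the filter length for channel ratios below two, while it is bounded in terms of the ratio alone for ratios above two. Finally, we deduce upper and lower convergence rates for the penalized projection onto the orthogonal convolutions.

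## 1 Introduction

Convolutional layers whose matrices lie in a Stiefel manifold are a common tool for controlling the Lipschitz constant of a neural network. Hertrich, Neumayer and Steidl [7] use them to build averaged operators for Plug-and-Play algorithms. For filters of limited length, they replace the orthogonality constraint by a penalty. After training, they approximate the projection of a layer $\tilde T$ onto the constraint set by minimizing

$$\|T-\tilde T\|_F^2+\lambda\|T^{\mathrm T}T-I\|_F^2,\qquad \lambda\gg1. \tag{1}$$

This step is justified in [7] by $\Gamma$-convergence as $\lambda\to\infty$, which gives no rate. A rate requires an error bound: how close to an exactly orthogonal convolution *with the same filter length* is a convolution with small penalty?

Several neighboring questions have been studied. The penalty was also proposed in [17], and Achour, Malgouyres and Mamalet [1] showed that a small penalty makes the layer an approximate isometry. This controls the singular values, but not the distance to the constraint set. Orthogonal convolutions correspond to paraunitary matrix polynomials, which factor into terms of degree one [13, 16]. For $\mathrm{SU}(2)$, the error propagation in this factorization was analyzed in [6, 11], using lower bounds on leading coefficients or an outer factor. Spurious critical points of related sum-of-squares problems are examined in [3, 10], and Łojasiewicz exponents for factorizations of constant matrices in [8]. To the best of our knowledge, the exponent in our error bound has not been investigated. The general effective Łojasiewicz inequality [9] only bounds it exponentially in the number of filter coefficients.

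We show that the answer changes at channel ratio two. If the number $p$ of output channels is less than twice the number $q$ of input channels, then the exponent lies between $n$ and $2n$, where $n+1$ is the filter length. If $p>2q$, then it is at most $2+8q/(p-2q)$ for all filter lengths, and this is sharp up to a constant factor for long filters. The latter bound is our main result. Its proof moves the given filter to a random nearby point at which the constraints can be corrected by a linear solve, and it estimates the condition of this solve by the corona theorem.

The paper is organized in the following way. Section 2 fixes the notation and lists the results we rely on. In Section 3, we state the main theorem and pass to a bilinear problem. The upper and lower bounds are proved in Sections 4 and 5. They are applied to (1) in Section 6, and Section 7 describes what remains open.

## 2 Preliminaries

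Let $p\ge q\ge1$ and $n\ge1$. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $p,q,n$ and may change from line to line. For a matrix $X$ with singular values $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, we put $\pi_k(X):=\sigma_1(X)\cdots\sigma_k(X)$. Up to constants, this is the largest modulus of a $k\times k$ minor. For matrices and (Laurent) polynomials, $\|\cdot\|$ is the Euclidean norm of all coefficients. By $[X]$ we denote the Taylor polynomial of degree $n-1$ of $X$ at zero, and by $\overline{\mathbb D}$ the closed unit disc.

**Orthogonal convolutions.** Let $\mathcal F^{p,q}$ be the space of polynomials $A(z)=\sum_{k=0}^nA_kz^k$ with $A_k\in\mathbb R^{p,q}$. We set

$$A^\sharp(z):=z^nA(1/z)^{\mathrm T},\qquad \delta(A):=\|A^\sharp A-z^nI_q\|,\qquad \mathcal U:=\{A\in\mathcal F^{p,q}:\delta(A)=0\}.$$

Then $A\in\mathcal U$ if and only if $A(z)$ has orthonormal columns for $|z|=1$. For signals of length $m\ge2n+1$, the filters $A_k$ define a matrix $T\in\mathbb R^{pm,qm}$ with circulant blocks, and

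$$\|T\|_F=\sqrt m\,\|A\|,\qquad \|T^{\mathrm T}T-I\|_F=\sqrt m\,\delta(A).$$

Hence, for $n=2l$, the set $\mathcal U$ is the constraint set $\mathrm{bCirc}(l,m,p,q)\cap\mathrm{St}(qm,pm)$ of [7]. Wide layers are covered by transposition.

**Functions on the disc.** We use two classical theorems.

- *Matrix Fejér–Riesz theorem* [12]. A matrix trigonometric polynomial which is positive definite on the unit circle equals $F^*F$ there, for a square matrix polynomial $F$ which is invertible on $\overline{\mathbb D}$.
- *Corona theorem with Uchiyama's estimate*, see [15]. If finitely many analytic functions satisfy $\theta^2\le\sum_i|f_i|^2\le1$ on the open disc, where $0<\theta\le\frac12$, then there are analytic functions $\varphi_i$ with $\sum_i\varphi_if_i=1$ and $|\varphi_i|\le C\theta^{-2}\log(1/\theta)$.

**Polynomials in Gaussian variables.** Let $Y$ be a standard Gaussian vector in $\mathbb R^d$. By the Carbery–Wright inequality [5], every real polynomial $g\ne0$ of degree at most $D$ satisfies $\mathbb P(|g(Y)|\le t\|g\|)\le C(d,D)\,t^{1/D}$. We apply this to the real or imaginary part of a complex polynomial $f\neq0$ of degree at most $D$, and use that $\|Y\|$ is bounded with high probability. It follows that

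$$\|f\|+\|f(Y+\cdot)\|\le C(d,D,\gamma)\,|f(Y)| \tag{2}$$

with probability at least $1-\gamma$. In this event, $f$ has no complex zero within distance $c(d,D,\gamma)$ of $Y$.

## 3 The Error Exponent of Orthogonal Convolutions

The sublevel sets of $\delta$ are compact, so we can define

$$\omega(\varepsilon):=\max\{\operatorname{dist}(A,\mathcal U):A\in\mathcal F^{p,q},\ \delta(A)\le\varepsilon\}.$$

This function is semialgebraic and tends to zero as $\varepsilon\to0$. Scaling an element of $\mathcal U$ shows that $\omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. Since semialgebraic germs have Puiseux expansions [4], there is a unique $\kappa=\kappa(p,q,n)\ge1$ with

$$c\,\varepsilon^{1/\kappa}\le\omega(\varepsilon)\le C\varepsilon^{1/\kappa}\qquad\text{for small }\varepsilon>0 .$$

We call $\kappa$ the *error exponent*.

**Theorem 1.** *Let $s:=p-2q$.*

i) *If $s<0$, then $n\le\kappa\le2n$.*

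ii) *If $s=0$, then $\min\{n+1,q\}\le\kappa\le2n$.*

iii) *If $s>0$, then*
$$\min\Big\{n+1,\frac{q+s}{s+1}\Big\}\le\kappa\le\min\Big\{2n,\,2+\frac{8q}{s}\Big\}.$$

*In particular, unless $p=2q$ and $n>q$, we have with $p/0:=\infty$ that*

$$\tfrac14\min\Big\{n,\frac{p}{(p-2q)_+}\Big\}\le\kappa\le4\min\Big\{n,\frac{p}{(p-2q)_+}\Big\}.$$

Parts i)–iii) follow from $\kappa\ge1$ and Propositions 3, 6, 8 and 9 below. For the last assertion, note that $(q+s)/(s+1)\ge p/(4s)$ and $2+8q/s\le4p/s$ if $s\ge1$.

The first step is to treat $A$ and $A^\sharp$ as independent unknowns. We call a pair $(A,B)$ of real matrix polynomials *exact* if $[BA]=0$. This depends only on $[A]$ and $[B]$. We have $\|[A^\sharp A]\|\le\delta(A)$, so $(U,U^\sharp)$ is exact for $U\in\mathcal U$. The next lemma is a converse, based on the usual degree-one factors [16].

**Lemma 2.** *Let $A\in\mathcal F^{p,q}$, let $(A',B')$ be exact, and put $d:=\|[A-A']\|+\|[A^\sharp-B']\|$. Then $\operatorname{dist}(A,\mathcal U)\le d+d^2+\delta(A)$.*

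*Proof.* We may assume that $A-A'$ and $A^\sharp-B'$ have degree less than $n$. Let $P$ be the orthogonal projection onto the range of $A'(0)$, and let $\Theta_1:=P+z(I-P)$. Since $B'(0)P=0$, both $\Theta_1^{-1}A'$ and $z^{-1}B'\Theta_1$ are polynomials. Their product $z^{-1}B'A'$ is divisible by $z^{n-1}$. After $n$ such steps, we obtain a real polynomial $\Theta=\Theta_1\cdots\Theta_n$ of degree at most $n$, unitary on the circle, such that $\Theta^{-1}A'$ and $z^{-n}B'\Theta$ are polynomials.

Consider the Laurent polynomial $X:=\Theta^{-1}A=\sum_kX_kz^k$. By Parseval's identity, its part with $k<0$ has norm at most $\|A-A'\|$. Since $X(1/z)^{\mathrm T}=z^{-n}A^\sharp\Theta$, its part with $k>0$ has norm at most $\|A^\sharp-B'\|$. Thus $\|X-X_0\|\le d$.

From $\sum_kX_k^{\mathrm T}X_k=\sum_kA_k^{\mathrm T}A_k$ we get $\|X_0^{\mathrm T}X_0-I\|\le d^2+\delta(A)$. Hence an isometric polar factor $Q$ of $X_0$ satisfies $\|X_0-Q\|\le d^2+\delta(A)$. Now $\Theta Q\in\mathcal U$ and $\|A-\Theta Q\|=\|X-Q\|$, which gives the claim. ∎

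## 4 Upper Bounds for the Error Exponent

### 4.1 Arbitrary Channel Numbers

Here we construct a flag of subspaces which the shift almost lowers. Such flags are a traditional device in the approximation by nilpotent operators, see [2].

**Proposition 3.** *For all $p\ge q$ we have $\kappa\le2n$.*

*Proof.* Let $\delta(A)\le\eta^{2n}$ with small $\eta>0$. By Lemma 2, it suffices to find an exact pair within $O(\eta)$ of $([A],[A^\sharp])$.

**1.** Let $\mathcal X$ be the space of $\mathbb R^p$-valued polynomials of degree less than $n$. Put $Sv:=[zv]$, and let $b(v)\in\mathbb R^q$ be the coefficient of $z^{n-1}$ in $A^\sharp v$. The vectors $b(S^jv)$, $j<n$, are the coefficients of $[A^\sharp v]$. Define seminorms by

$$g_k(v)^2:=\eta^{-2-2k}\sum_{j\ge0}\eta^{-4j}\|b(S^{k+j}v)\|^2,\qquad k=0,\dots,n.$$

They satisfy

$$g_n=0,\qquad g_{k+1}\le\eta g_k,\qquad g_k(Sv)=\eta g_{k+1}(v),\qquad \|b(v)\|\le\eta g_0(v).$$

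Moreover, every column $a$ of $[A]$ fulfills $g_0(a)\le\eta^{1-2n}\delta(A)\le\eta$.

**2.** Starting with $V_{-1}:=\{0\}$, set $V_k:=V_{k-1}\oplus E_k$. Here $E_k$ is spanned by the eigenvectors with eigenvalue at most one of the quadratic form $g_k^2$ restricted to $V_{k-1}^\perp$. Then $V_n=\mathcal X$. We claim that

$$g_k(v)\le2\|v\|\quad(v\in V_k),\qquad \operatorname{dist}(w,V_k)\le g_k(w)+2\eta\|w\|\quad(w\in\mathcal X).$$

Indeed, by induction $g_k\le2\eta\|\cdot\|$ on $V_{k-1}$, which gives the first estimate for $\eta\le\frac12$. If $w'$ is the component of $w$ in $V_{k-1}^\perp$, then $\operatorname{dist}(w,V_k)\le g_k(w')\le g_k(w)+2\eta\|w\|$. Consequently,

$$\operatorname{dist}(Sv,V_k)\le4\eta\|v\|\quad(v\in V_{k+1}),\qquad \operatorname{dist}(a,V_0)=O(\eta),\qquad b|_{V_0}=O(\eta). \tag{3}$$

**3.** Let $P_k$ be the orthogonal projection onto $E_k$. Put $\Pi:=I-P_0$ and $Z:=\sum_{1\le i<k\le n}P_iSP_k$. Then $Z^n=0$, and (3) gives $\Pi S=Z\Pi+O(\eta)$. Define a linear map $\Phi\colon\mathcal X\to V_0^\perp$ by $\Phi(z^jv):=Z^j\Pi v$ for constant $v$ and $j<n$. It satisfies $\Phi S=Z\Phi$ and $\Phi=\Pi+O(\eta)$. Hence $V:=\ker\Phi$ is invariant under $S$, and it is the graph over $V_0$ of a map of norm $O(\eta)$. Its orthogonal projection is therefore $P_V=P_0+O(\eta)$.

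Let $A'$ have the columns $P_Va$. Let $B'$ be the polynomial of degree less than $n$ for which $b(v-P_Vv)$ is the coefficient of $z^{n-1}$ in $B'v$. Since $S^jP_Va\in V$ for all $j$, the pair $(A',B')$ is exact. By (3), it lies within $O(\eta)$ of $([A],[A^\sharp])$. ∎

### 4.2 Channel Ratios Larger than Two

Throughout this subsection, let $s=p-2q\ge1$. If $h\mapsto[Ah]$ is well conditioned, then a small error $[BA]$ can be removed by changing only $B$. To reach such an $A$, we need many directions in which $A$ can move without changing $[BA]$ much.

For $B\in\mathcal F^{q,p}$ and $\mu\in(0,1]$, we equip $\mathcal F^{p,1}$ with the Euclidean norm

$$\|v\|_B^2:=\|v\|^2+\mu^{-2}\|[Bv]\|^2 .$$

Let $K_B\in\mathcal F^{p,N}$, $N:=p(n+1)$, have an orthonormal basis for this norm as its columns. Then $K_B(z)$ has rank $p$, and $\sigma_1(K_B(z))\le C$ on $\overline{\mathbb D}$. The point of the following estimate is that it does not depend on $\mu$.

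**Lemma 4.** *If $\|B\|\le C$, then $\pi_{p-q}(K_B(z))\ge c\,\pi_q(B(z))$ for all $z\in\overline{\mathbb D}$.*

*Proof.* Write $I_p+\mu^{-2}B^*B=F^*F$ on the circle by the Fejér–Riesz theorem, and put $\Gamma:=F^{-1}$. On the circle, $\binom{\Gamma}{B\Gamma/\mu}$ is an isometry and $|\det F|^2=\det(I_q+\mu^{-2}BB^*)\le C\mu^{-2q}$. The maximum principle gives

$$\sigma_1\binom{\Gamma(z)}{B(z)\Gamma(z)/\mu}\le1,\qquad|\det\Gamma(z)|\ge c\mu^q,\qquad z\in\overline{\mathbb D}. \tag{4}$$

By the first inequality, the singular values of $\Gamma(z)$ are dominated by those of $(I+\mu^{-2}B(z)^*B(z))^{-1/2}$. So the product of the $q$ smallest ones is at most $\mu^q/\pi_q(B(z))$. The second inequality now yields $\pi_{p-q}(\Gamma(z))\ge c\,\pi_q(B(z))$.

To pass to $K_B$, write $\Gamma=[\Gamma]+z^nR$. By Cauchy's estimates and the maximum principle, $\sigma_1(R)\le n+1$ on $\overline{\mathbb D}$. For $z_0\in\overline{\mathbb D}$ and $y\in\mathbb C^p$, consider the complex polynomial $v:=[\Gamma]y+z^nR(z_0)y$. It satisfies $v(z_0)=\Gamma(z_0)y$, and $\|v\|_B\le(n+2)\|y\|$ by (4). Expanding $v$ in the columns of $K_B$ shows that $\Gamma(z_0)=K_B(z_0)X$ with $\sigma_1(X)\le n+2$. This proves the claim. ∎

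We also need lower bounds for random matrix polynomials. They are proved in the appendix.

**Lemma 5.** *There is $c>0$ such that for all $M\in\mathcal F^{p,q}$, $K\in\mathcal F^{p,N}$ and $z_0\in\mathbb C$, a standard Gaussian matrix $Y\in\mathbb R^{N,q}$ has each of the following properties with probability at least $0.9$:*

i) $\pi_q\big(M(z_0)+K(z_0)Y\big)\ge c\,\pi_q(K(z_0))$.

ii) $\sigma_1(K(z))\,\pi_q\big(M(z)+K(z)Y\big)\ge c\,\pi_{q+1}(K(z))$ *simultaneously for all $z\in\mathbb C$.*

**Proposition 6.** *If $s\ge1$, then $\kappa\le2+8q/s$.*

*Proof.* Fix $\kappa'>2+8q/s$. Let $A^0\in\mathcal F^{p,q}$ satisfy $\delta(A^0)\le\varepsilon$ with $\varepsilon$ sufficiently small, and set

$$B^0:=(A^0)^\sharp,\qquad\eta:=\varepsilon^{1/\kappa'},\qquad\mu:=\varepsilon/\eta,\qquad\ell:=\log(1/\varepsilon).$$

**1. A random pair.** Draw $(A,B)\in\mathcal F^{p,q}\times\mathcal F^{q,p}$ with density proportional to $e^{-H}$, where

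$$H(A,B):=\frac{\|A-A^0\|^2+\|B-B^0\|^2}{2\eta^2}+\frac{\|[BA]\|^2}{2\varepsilon^2}.$$

We have $H\le C$ on the ball of radius $\varepsilon$ around $(A^0,B^0)$, so $\int e^{-H}\ge c\,\varepsilon^{2pq(n+1)}$. On the other hand, $\int_{H>t}e^{-H}\le e^{-t/2}\int e^{-H/2}\le Ce^{-t/2}$. Thus, with probability at least $0.9$, we have $H\le C\ell$ and hence

$$\|A-A^0\|+\|B-B^0\|\le C\eta\sqrt\ell,\qquad\|[BA]\|\le C\varepsilon\sqrt\ell. \tag{5}$$

Given $B$, the columns of $A$ are independent Gaussian vectors whose inverse covariance is the form $\eta^{-2}\|\cdot\|_B^2$. Therefore, conditionally on $B$,

$$A=M_B+\eta K_BY \tag{6}$$

with a mean $M_B\in\mathcal F^{p,q}$ and a standard Gaussian matrix $Y$. In the same way, conditionally on $A$, the matrix $B^{\mathrm T}$ has the form (6) with $K_{A^{\mathrm T}}$ in place of $K_B$.

Define

$$\rho_B(z):=\frac{\pi_{p-q}(K_B(z))}{\pi_q(K_B(z))}=\prod_{i=q+1}^{p-q}\sigma_i(K_B(z)),$$

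and let $z_B$ be a minimizer of $\rho_B$ on $\overline{\mathbb D}$, chosen as a function of $B$ alone. By conditioning, each of the following six events has probability at least $0.9$:

- the estimate (5);
- Lemma 5 i) at $z_0=z_B$ and Lemma 5 ii), both for $A/\eta$ in (6);
- the two corresponding events for $B^{\mathrm T}/\eta$;
- the estimate (2) for $f(Y):=\det(\mathcal T^{\mathrm T}\mathcal T)>0$, where $\mathcal Th:=([Ah],\mu h)$ acts on $\mathbb R^q$-valued polynomials $h$ of degree less than $n$.

We fix a pair $(A,B)$ in their intersection. By (5), both $A$ and $B$ are bounded, so Lemma 4 applies to $B$ and $A^{\mathrm T}$.

**2. A pointwise estimate.** We use Lemma 5 ii) for $B^{\mathrm T}/\eta$, the inequality $q+1\le p-q$, and Lemma 4. For all $z\in\overline{\mathbb D}$ they give

$$\pi_q(B(z))\ge c\eta^q\pi_{q+1}(K_{A^{\mathrm T}}(z))\ge c\eta^q\pi_{p-q}(K_{A^{\mathrm T}}(z))\ge c\eta^q\pi_q(A(z)).$$

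At the point $z_B$, Lemma 4 and Lemma 5 i) then yield

$$\pi_{p-q}(K_B(z_B))\ge c\,\pi_q(B(z_B))\ge c\eta^q\pi_q(A(z_B))\ge c\eta^{2q}\pi_q(K_B(z_B)).$$

By the choice of $z_B$, this means that $\rho_B\ge c\eta^{2q}$ on the whole disc. By symmetry, $\rho_{A^{\mathrm T}}\ge c\eta^{2q}$ there as well.

Put $W:=K_{A^{\mathrm T}}^{\mathrm T}K_B$. Subspaces of $\mathbb C^p$ of dimensions $i$ and $p+1-i$ intersect nontrivially. Applied to the leading singular subspaces, this shows

$$\sigma_1(W(z))\ge\sigma_i(K_{A^{\mathrm T}}(z))\,\sigma_{p+1-i}(K_B(z)).$$

We multiply these inequalities over the $s$ indices $i=q+1,\dots,p-q$ and obtain $\sigma_1(W(z))\ge c\eta^{4q/s}$ on $\overline{\mathbb D}$.

**3. A Bézout identity.** Let $\alpha_j$ be the columns of $K_B$ and $\beta_i$ the rows of $K_{A^{\mathrm T}}^{\mathrm T}$. By definition,

$$\|\beta_i\|\le1,\qquad\|[\beta_iA]\|\le\mu. \tag{7}$$

The entries $\beta_i\alpha_j$ of $W$ are bounded on the disc. By Step 2 and the corona theorem, there are analytic functions $\varphi_{ij}$ with

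$$\sum_{i,j}\varphi_{ij}\,\beta_i\alpha_j=1,\qquad|\varphi_{ij}|\le C\eta^{-8q/s}\ell. \tag{8}$$

**4. Condition of $A$.** Increasing the entry $Y_{jk}$ by $t$ changes $\mathcal T$ into $\mathcal T+t\dot{\mathcal T}$. Here $\dot{\mathcal T}h=(\eta[\alpha_jh_k],0)$, and $h_k$ is the $k$-th component of $h$. With $R:=(\mathcal T^{\mathrm T}\mathcal T)^{1/2}$, we have in suitable orthonormal bases

$$\mathcal TR^{-1}=\binom I0,\qquad\dot{\mathcal T}R^{-1}=\binom{X_1}{X_2}.$$

By the Cauchy–Binet formula, the squares of the maximal minors of $\binom{I+tX_1}{tX_2}$ sum to $f(Y+te_je_k^{\mathrm T})/f(Y)$. By (2), this is at most $C$ for $|t|\le1$. The minors are polynomials in $t$ of degree at most $nq$, so their coefficients are bounded. Up to sign, every entry of $X_2$ is the linear coefficient of such a minor. Hence $\|X_2\|\le C$, which means that $\dot{\mathcal T}h$ lies within $C\|\mathcal Th\|$ of the range of $\mathcal T$.

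Thus, for all $h,j,k$ there is $h'$ with

$$\|\eta[\alpha_jh_k]-[Ah']\|+\mu\|h'\|\le C\|\mathcal Th\|.$$

Multiplying by $\beta_i$ and using (7), we get $\eta\|[\beta_i\alpha_jh_k]\|\le C\|\mathcal Th\|$. Now (8) implies

$$\|[Ah]\|+\mu\|h\|\ge\|\mathcal Th\|\ge c\,\ell^{-1}\eta^{1+8q/s}\|h\|.$$

Since $\mu=\eta^{\kappa'-1}$ and $\kappa'-1>1+8q/s$, we conclude for small $\varepsilon$ that $\|[Ah]\|\ge\mu\|h\|$ for all $h$.

**5. Correction of $B$.** Pair rows and columns of degree less than $n$ by taking the coefficient of $z^{n-1}$ in their product. This is the Euclidean pairing up to a reversal of coefficients, and the adjoint of $h\mapsto[Ah]$ is $\beta\mapsto[\beta A]$. By Step 4, the latter map has a right inverse of norm at most $1/\mu$. In view of (5), there is a real matrix polynomial $E$ with

$$[EA]=[BA],\qquad\|E\|\le C\varepsilon\sqrt\ell/\mu=C\eta\sqrt\ell.$$

The pair $(A,B-E)$ is exact and lies within $C\eta\sqrt\ell$ of $(A^0,B^0)$. Lemma 2 gives $\omega(\varepsilon)\le C\varepsilon^{1/\kappa'}\sqrt{\log(1/\varepsilon)}$, so $\kappa\le\kappa'$. Since $\kappa'>2+8q/s$ was arbitrary, the proof is complete. ∎

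## 5 Lower Bounds for the Error Exponent

Our examples consist of a small block which is hard to correct, together with columns that occupy the remaining channels. The column

$$u(z):=\tfrac1{\sqrt2}(1,z^n)^{\mathrm T}$$

occupies two channels at once, which explains the threshold $p=2q$. The next lemma makes this precise. Subscripts denote submatrices.

**Lemma 7.** *Let $A\in\mathcal F^{p,q}$ with $\|A\|\le C$. Let $\Omega_0,\Omega_1,\Omega_2$ partition $\{1,\dots,p\}$, and let $I_0,I,J_0,J\subseteq\{1,\dots,q\}$. Assume that*

i) *$[A_{\Omega_1,J_0}]=0$ and $[A^\sharp_{I_0,\Omega_2}]=0$,*

ii) *up to reordering, $[A_{\Omega_1,J}]$ and $[A^\sharp_{I,\Omega_2}]$ are constant square diagonal matrices with diagonal entries in $[\frac12,1]$.*

*If $d:=\operatorname{dist}(A,\mathcal U)$ is sufficiently small, then there is an exact pair within $Cd$ of $([A_{\Omega_0,J_0}],[A^\sharp_{I_0,\Omega_0}])$.*

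*Proof.* Take $U\in\mathcal U$ with $\|U-A\|=d$, and put $V:=U^\sharp$. We compute in $\mathbb R[z]/(z^n)$, where $VU=0$. By ii), the matrices $U_{\Omega_1,J}$ and $V_{I,\Omega_2}$ have bounded inverses. Set

$$U':=U_{\cdot,J_0}-U_{\cdot,J}\,U_{\Omega_1,J}^{-1}\,U_{\Omega_1,J_0},\qquad V':=V_{I_0,\cdot}-V_{I_0,\Omega_2}\,V_{I,\Omega_2}^{-1}\,V_{I,\cdot}.$$

The subtracted terms are $O(d)$ by i), and $V'U'=0$. Since $U'$ vanishes on $\Omega_1$ and $V'$ vanishes on $\Omega_2$, their restrictions to $\Omega_0$ form the desired pair. ∎

**Proposition 8.** *If $p<2q$, then $\kappa\ge n$.*

*Proof.* For small $r>0$, let

$$a(z):=-r+(1-r^2)\sum_{j=1}^nr^{j-1}z^j=\frac{z-r}{1-rz}+O(r^n)\qquad(|z|=1).$$

Let $A\in\mathcal F^{p,q}$ be block diagonal with one block $a$, with $p-q$ blocks $u$, and with $2q-p-1$ scalar blocks $1$. The fraction has modulus one on the circle, so $\delta(A)=O(r^n)$.

We apply Lemma 7, where $\Omega_0,I_0,J_0$ belong to the block $a$. Among the other channels, $\Omega_1$ collects those with a constant entry and $\Omega_2$ those with entry $z^n/\sqrt2$. The set $J$ consists of all other columns, and $I$ of the columns $u$.

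If $d=\operatorname{dist}(A,\mathcal U)\le cr$ with small $c$, we obtain scalar polynomials $a',b'$ with $[b'a']=0$, within $r/2$ of $[a]$ and $[a^\sharp]$. Then $a'(0)\ne0$, and hence $[b']=0$. This is impossible, since the coefficient of $z^{n-1}$ in $a^\sharp$ is $1-r^2$. Thus $\omega(Cr^n)\ge cr$. ∎

For $p\ge2q$, at least $s+1$ spare channels remain. We weaken each of them by a chain of small couplings. A related exponential loss for $(k+1)\times k$ matrices appears in Treil's lower bounds for the matrix corona problem [14].

**Proposition 9.** *Let $s=p-2q\ge0$, $q\ge2$ and $k:=\min\{n,\lceil(q-1)/(s+1)\rceil\}$. Then $\kappa\ge k+1$.*

*Proof.* **1. Chains.** For $j\ge0$, let $L_j(z,r)$ be the $(j+1)\times j$ matrix with columns $ze_i-re_{i-1}$, $i=1,\dots,j$, where the rows are indexed by $0,\dots,j$. With $D_j:=\operatorname{diag}(1,z,\dots,z^j)$, we have $L_j(z,r)=D_jL_j(1,r)D_{j-1}^{-1}$.

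Gram–Schmidt orthogonalization, starting from the last column, gives $L_j(1,r)=QR$ with $Q^{\mathrm T}Q=I$ and $R$ lower triangular. The $i$-th column of $Q$ is supported in the rows with index at least $i-1$. Hence

$$\Theta_j:=D_jQD_{j-1}^{-1}\qquad\text{and}\qquad G_j:=D_{j-1}RD_{j-1}^{-1}$$

are polynomials of degree at most $j$, bounded for $r\le1$. They satisfy $L_j=\Theta_jG_j$, and $\Theta_j$ has orthonormal columns on the circle.

Let $L=L(z,r)$ be block diagonal with one *long* block $L_k$ and $s$ *short* blocks $L_{k-1}$. Let $L=\Theta G$ be the corresponding factorization. The matrix $L$ has $q':=(s+1)(k-1)+1\le q-1$ columns and $q'+s+1$ rows.

**2. The filter.** Let $e_0,\dots,e_k$ refer to the rows of the long block. For small $r>0$, put

$$\tilde x:=z^{n+1-k}\sum_{i=0}^kr^{i+1}z^ie_i,\qquad\tau:=\Big(1-\sum_{i=0}^kr^{2i+2}\Big)^{1/2}.$$

On the circle we have $\tilde x^*L=0$, and hence $\tilde x^*\Theta=0$. Let $x$ arise from $\tilde x$ by deleting the term $r^{k+1}z^{n+1}e_k$. Let $A$ be block diagonal with the block

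$$\begin{pmatrix}\Theta/\sqrt2&x\\ z^nI_{q'}/\sqrt2&0\\0&\tau\end{pmatrix} \tag{9}$$

and $q-1-q'$ blocks $u$. It has $q$ columns, $2q+s$ rows and degree at most $n$. With $\tilde x$ in place of $x$, its columns would be orthonormal on the circle. Therefore $\delta(A)=O(r^{k+1})$.

Write $d:=\operatorname{dist}(A,\mathcal U)=tr$. It remains to show that $t$ is bounded away from zero, so assume that $t$ is small.

**3. Elimination.** We apply Lemma 7 with the following sets.

- $\Omega_0$ is the first block row of (9). Further, $J_0$ is the first block column of (9) and $I_0$ is its last column.
- $\Omega_1$ consists of the last row of (9) and the first channels of the blocks $u$. The set $\Omega_2$ contains all remaining channels.
- $J$ consists of $I_0$ and the columns $u$, while $I$ consists of $J_0$ and the columns $u$.

We obtain an exact pair within $O(d)$ of $([\Theta]/\sqrt2,\,b)$, where

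$$b:=x^\sharp=\sum_{i=0}^{k-1}r^{i+1}z^{k-1-i}e_i^{\mathrm T}.$$

Multiplying its first member by $\sqrt2\,G$ from the right, we get polynomials $L'=L+O(d)$ and $b'=b+O(d)$ of degree at most $n$ with $b'L'=z^nw$ for some polynomial $w$. A direct computation shows that $bL$ is constant in $z$. Hence $w=O(d)$.

**4. Rescaling.** Substitute $z=r\zeta$. Then $r^{-1}L'(r\zeta)=L(\zeta,1)+O(t)$. Let $\beta(\zeta)$ be the part of degree at most $k-1$ of $r^{-k}b'(r\zeta)$. The remaining part is $O(d)$, because $\deg b\le k-1$. The coefficient of $\zeta^{k-1}$ in $\beta$ is $e_0^{\mathrm T}+O(t)$, so $\|\beta\|\ge\frac12$. We divide $b'L'=z^nw$ by $r^{k+1}$. Since $k\le n$, the right-hand side becomes $O(t)$. Altogether,

$$\|\beta L(\cdot,1)\|+\|\beta^{\mathrm{short}}_{k-1}\|\le Ct\|\beta\|, \tag{10}$$

where $\beta^{\mathrm{short}}_{k-1}$ collects the coefficients of $\zeta^{k-1}$ in the components belonging to the short blocks.

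The polynomial rows annihilating $L_j(\zeta,1)$ are the polynomial multiples of $(\zeta^j,\dots,\zeta,1)$. So a row of degree at most $k-1$ annihilating $L(\zeta,1)$ vanishes on the long block. On the short blocks, it is determined by its coefficients of $\zeta^{k-1}$. Thus the left-hand side of (10) is a norm on the rows of degree at most $k-1$, and this norm does not depend on $r$. We conclude that $t\ge c$, that is, $\omega(Cr^{k+1})\ge cr$. ∎

**Remark 10** (2D convolutions). The lower bounds remain valid for filters of size $(n+1)\times(n+1)$. Indeed, we can regard our examples as polynomials in $(z_1,z_2)$ which do not depend on $z_2$. Setting $z_2=1$ is a Lipschitz map which fixes them and sends orthogonal convolutions to $\mathcal U$. We make no such claim for the upper bounds.

## 6 Convergence Rates for the Penalized Projection

Up to the factor $m$, the functional (1) equals

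$$F_\lambda(A):=\|A-\tilde A\|^2+\lambda\,\delta(A)^2 .$$

Let $\Delta(\lambda)$ be the supremum of $\operatorname{dist}(A_\lambda,\mathcal U)$ over all $\tilde A\in\mathcal F^{p,q}$ with $\delta(\tilde A)\le1$ and all global minimizers $A_\lambda$ of $F_\lambda$.

**Corollary 11.** *For large $\lambda$ we have $\Delta(\lambda)\le C\lambda^{-1/(2\kappa-1)}$. If $\kappa>1$, then also $\Delta(\lambda)\ge c\lambda^{-1/(2\kappa-2)}$.*

*Proof.* **1.** Put $d_0:=\operatorname{dist}(\tilde A,\mathcal U)\le C$ and $d:=\operatorname{dist}(A_\lambda,\mathcal U)$. We have $F_\lambda(A_\lambda)\le d_0^2$ and $d_0\le\|A_\lambda-\tilde A\|+d$. Hence

$$\lambda\,\delta(A_\lambda)^2\le d_0^2-\|A_\lambda-\tilde A\|^2\le2d_0d .$$

The first inequality shows that $\delta(A_\lambda)$ is small for large $\lambda$. Thus $d^{2\kappa}\le C\delta(A_\lambda)^2\le Cd/\lambda$, which is the upper bound.

**2.** Choose $\tilde A$ with $\delta(\tilde A)\le\varepsilon$ and $\operatorname{dist}(\tilde A,\mathcal U)\ge c\,\varepsilon^{1/\kappa}$. From $F_\lambda(A_\lambda)\le F_\lambda(\tilde A)$ we get $\|A_\lambda-\tilde A\|\le\sqrt\lambda\,\varepsilon$. Now take $\varepsilon$ such that $\sqrt\lambda\,\varepsilon=\frac c2\varepsilon^{1/\kappa}$. Then $d\ge\frac c2\varepsilon^{1/\kappa}$, which is a constant multiple of $\lambda^{-1/(2\kappa-2)}$. ∎

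**Example 12.** The layers used for signal denoising in [7] have $128$ and $64$ channels, so they lie exactly at the threshold. For $l=5$, that is $n=10$, Theorem 1 gives $11\le\kappa\le20$. Consequently, $\Delta(\lambda)\ge c\lambda^{-1/20}$. In contrast, layers with $p\ge4q$ satisfy $\kappa\le6$ and $\Delta(\lambda)\le C\lambda^{-1/11}$ for every filter length.

These are worst-case statements about the distance to $\mathcal U$. They do not affect the elementary bound $\|T\|_2^2\le1+\|T^{\mathrm T}T-I\|_2$ on the Lipschitz constant of a penalized layer.

## 7 Conclusions

We have quantified how well the orthogonality penalty controls the distance to the orthogonal convolutions of limited filter length. Below channel ratio two, the error exponent is proportional to the filter length. Above this ratio, it saturates at the order $p/(p-2q)$. This also gives rates for the projection step of [7].

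Three questions remain open. At the threshold $p=2q$ and for $n>q$, we only know that $q\le\kappa\le2n$, since Section 4.2 needs at least one surplus channel. Further, our multiplicative constants depend on $p$, $q$ and $n$, and we have not estimated this dependence. Finally, we do not know whether a sufficiently large channel ratio bounds the exponent for two-dimensional filters.

## A Proof of Lemma 5

*Proof.* i) Choose a $q\times q$ submatrix $K_{I,J}(z_0)$ whose determinant has maximal modulus, where $J=\{j_1<\dots<j_q\}$. We may assume that this determinant is nonzero. It is the coefficient of $Y_{j_1,1}\cdots Y_{j_q,q}$ in the polynomial $f(Y):=\det\big(M(z_0)+K(z_0)Y\big)_{I,\cdot}$. Hence $\|f\|\ge c\,\pi_q(K(z_0))$, and (2) gives the claim.

ii) Fix sets $I,J$ of size $q+1$ for which $\chi:=\det K_{I,J}$ is not the zero polynomial, and condition on the rows of $Y$ outside $J$. Wherever $\chi(z)\ne0$, we can write

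$$\big(M(z)+K(z)Y\big)_{I,\cdot}=K_{I,J}(z)\big(Y_{J,\cdot}-G(z)\big),$$

where $\chi$ and $\chi G$ are polynomials of degree at most $(q+1)n$. Put $d:=q(q+1)$ and consider

$$\psi(z,X,x):=G(z)+(X,\ Xx)\in\mathbb C^{q+1,q},\qquad X\in\mathbb C^{q+1,q-1},\ x\in\mathbb C^{q-1}.$$

This map has $d-1$ variables, and $\chi\psi$ is a polynomial of degree at most $e:=(q+1)n+2$. Thus the linear map $f\mapsto\chi^D\,f\circ\psi$ sends polynomials of degree at most $D$ in $d$ variables to polynomials of degree at most $eD$ in $d-1$ variables. It has a nontrivial kernel as soon as $\binom{D+d}{d}>\binom{eD+d-1}{d-1}$, which holds for some $D=D(q,n)$. Fix $f\ne0$ in this kernel.

The matrices $(X,Xx)$ are dense among those of rank less than $q$. So $f$ vanishes at $G(z)+X'$ whenever $\chi(z)\ne0$ and $\operatorname{rank}X'<q$. By (2), with probability at least $1-\gamma$, the matrix $Y_{J,\cdot}$ has distance at least $c$ from all these points. This means that $\sigma_q(Y_{J,\cdot}-G(z))\ge c$ whenever $\chi(z)\ne0$. For these $z$ we obtain

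$$\pi_q\big(M(z)+K(z)Y\big)\ge c\prod_{i=2}^{q+1}\sigma_i(K_{I,J}(z)).$$

Therefore $\sigma_1(K(z))\,\pi_q(M(z)+K(z)Y)\ge c|\chi(z)|$, and this is trivially true if $\chi(z)=0$. Finally, we choose $\gamma$ small enough for a union bound over all $I,J$, and take the largest minor at each $z$. ∎
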